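# The Minimax Regret under Joint Margin–Overlap Decay in Offline Policy Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines, up to logarithmic factors, the minimax welfare regret of offline policy learning when small treatment contrasts and weak overlap are restricted jointly. For margin exponent $\alpha$ and overlap-decay exponent $\gamma$, CausalSmith [2026] proved a lower bound of order $n^{-r_\star(\alpha,\gamma)}$ and asked whether it can be attained with estimated nuisance functions. We first strengthen that bound, under its own hypotheses, to a positive constant. We then suppose that the oracle policy lies in a VC class and that the learner receives outcome regressions with $L_2$ error $n^{-a}$, $0\le a\le1/2$, and a propensity score with $L_2$ error $n^{-b}$. The exact minimax exponent is

$$r_{\rm opt}=\max\Big\{\frac{2(1+\alpha)a}{2+\alpha},\ \min\{r_\star,\ r_{\rm samp},\ r_{\rm conf},\ r_{\rm win}\}\Big\},$$

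where the last three terms are given in closed form. The formula follows from finite-sample upper and lower bounds for a general envelope on the joint distribution of contrast and overlap. It settles the question: depending on $(a,b)$, the optimal exponent can equal the known clipped-AIPW exponent, lie strictly between that exponent and $r_\star$, equal $r_\star$, or exceed $r_\star$.

## 1 Introduction

A treatment rule is hard to learn where the treatment effect is small and where one arm is rarely observed. CausalSmith [2026] introduced a law class $\mathcal P_{\alpha,\gamma}$ that limits how often these difficulties coincide. The main theorem of that paper bounds the minimax regret $M_n(\alpha,\gamma)$ below by $cn^{-r_\star}$, where

$$r_\star=\frac{1+\alpha}{2+\alpha+\beta},\qquad \beta=\frac{\alpha\gamma}{1+\alpha}.$$

The same paper derives an upper exponent $r_{\rm up}\le r_\star$ for a clipped augmented inverse-propensity-weighted (AIPW) rule with supplied nuisance estimates. Its Definition 12 asks which exponent is correct when the two differ.

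The answer depends on what is known about the nuisance functions. If nothing is known, then $\inf_nM_n(\alpha,\gamma)>0$ (Corollary 1). We therefore make nuisance accuracy part of the experiment. The learner receives outcome regressions with $L_2$ error at most $\rho$ and a propensity score with $L_2$ error at most $\zeta$. This covers no information, a known propensity score, and the setting of the clipped-AIPW analysis.

Our main result reduces this experiment to an optimization in three variables. Consider a block of covariates with mass $m$, contrast size $u$, and rare-arm probability $v$. Treating it wrongly costs $mu$. For a policy class of VC dimension $d$, the sign of the contrast can be concealed when

$$mu^2\le\rho^2\qquad\text{and}\qquad muv\le\max\Big\{\sqrt{dmv/n},\ \zeta\min(\rho,\sqrt m)\Big\}.$$

The first inequality says that the supplied regressions need not reveal the sign. The second says that the signal in the data is below the sampling noise or below the confounding bias that the nuisance errors permit. Up to logarithms, the minimax regret is the largest value of $mu$ among such blocks allowed by the law class. A further term $\rho^2$ appears if the class leaves overlap unrestricted at all contrasts above one.

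Theorem 1 gives the lower bound. Theorem 2 attains it with a rule that compares policies separately on dyadic strata of the estimated overlap. Theorem 3 solves the optimization for $\mathcal P_{\alpha,\gamma}$.

Section 2 reviews related work and Section 3 defines the experiment. Sections 4–6 state the three theorems, and Section 7 applies them to the open question. Proofs are in the appendices.

## 2 Related Literature

Three lines of work bear on these results.

The first is treatment choice under a margin condition. Kitagawa and Tetenov [2018] obtain the minimax rate $(d/n)^{(1+\alpha)/(2+\alpha)}$ with a known propensity score and strict overlap. Qian and Murphy [2011] bound the regret of a plug-in rule by its regression error, and their bound is the first term of $r_{\rm opt}$. Upper bounds with estimated nuisances appear in Luedtke and Chambaz [2017], Athey and Wager [2021], and Sawarni et al. [2025].

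The second is structure-agnostic estimation, introduced by Balakrishnan et al. [2023], whose formulation we adopt. Jin and Syrgkanis [2025] show that a product of nuisance errors is unavoidable for average effects. Jin, Mackey and Syrgkanis [2025] and Hu and Simchi-Levi [2026] treat partially linear models. Our confounding family is a partially linear model confined to a block. Its hidden random signs follow Robins and Ritov [1997] and Robins et al. [2009], and Corollary 1 is an instance of the Robins–Ritov phenomenon.

The third is weak overlap. Dorn [2025] studies thresholded AIPW inference with black-box nuisance rates. Y. Jin et al. [2022] and Liu et al. [2026] learn policies by pessimism and by clipping. Kallus [2021] observes that reweighting the covariates preserves the optimal policy when the class contains the oracle. Our rule combines that observation with the residual product of Robinson [1988] and Nie and Wager [2021]. It selects a policy by pairwise tests, in the tradition of Le Cam [1973] and Birgé [2006].

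**Table 1: Closest comparisons**

| Reference | Target | Overlap | Conclusion |
|---|---|---|---|
| Kitagawa and Tetenov [2018] | Regret under a margin condition | Strict | Minimax rate with known propensity |
| Jin, Mackey and Syrgkanis [2025] | Constant effect of a binary treatment | A fixed floor above the nuisance errors | Structure-agnostic minimax rate |
| CausalSmith [2026] | Regret | Joint polynomial decay | Lower and upper bounds in different experiments |
| This paper | Regret | General joint envelope | Bounds in one experiment that match up to logarithms |

## 3 Setup and Assumptions

We observe $n\ge2$ independent copies of $O=(X,A,Y)\in\mathcal X\times\{0,1\}\times[-1,1]$, where $\mathcal X$ is a standard Borel space. Under a law $P$, write $e$ for the propensity score and $\mu_0,\mu_1$ for the arm regressions. Set $\tau=\mu_1-\mu_0$ and $p=\min(e,1-e)$. All laws satisfy $p>0$ almost surely. Unmarked integrals and norms refer to $P_X$, and $P_n$ is the empirical measure.

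A policy is a measurable map $\pi:\mathcal X\to\{0,1\}$. The oracle, disagreement set and regret are

$$\pi^\star=\mathbf 1\{\tau\ge0\},\qquad D_\pi=\{\pi\ne\pi^\star\},\qquad R_P(\pi)=\int_{D_\pi}|\tau|.$$

**Assumption 1** (Policy class). *The class $\Pi$ has finite VC dimension $d\ge1$. It has a countable subclass $\Pi_0$ such that every member of $\Pi$ is a pointwise limit of members of $\Pi_0$.*

**Assumption 2** (Nondegeneracy). *For every $k$, some two members of $\Pi$ differ at $k$ or more points and agree at one or more points.*

Assumption 2 is needed only for lower bounds. It holds for thresholds, halfspaces and trees, and also for the two-element class $\{1,\mathbf 1\{x>1/2\}\}$ on $[0,1]$.

We use the *zero-effect convention* of CausalSmith [2026]: $P_X(D_\pi\cap\{\tau=0\})=0$ for all $\pi\in\Pi$.

**Definition 1** (Envelope class). *Fix a window $U\in(0,2]$ and a function $F:(0,U]\times(0,1/2]\to[0,1]$ that is nondecreasing in each argument. A class $\mathcal P$ has envelope $F$ if its members obey the zero-effect convention and*

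$$P_X\{0<|\tau|\le u,\ p\le v\}\le F(u,v)\qquad(0<u\le U,\ 0<v\le1/2),\tag{1}$$

*and if $\mathcal P$ contains every law that satisfies (1) and has $\tau\ne0$ almost surely.*

**Assumption 3** (Boundary regularity). *The class $\mathcal P$ has envelope $F$. With $u_1=U\wedge\frac14$, there is $K\ge1$ such that*

$$F(u,v)\le K\,F(u\wedge u_1,\ v\wedge\tfrac14)\quad\text{for all }u,v,\qquad F(u_1,\tfrac14)\ge1/K.$$

*If $U=2$, then $F(2,\frac12)=1$.*

This assumption does not restrict how fast $F$ decays at zero.

**Definition 2** (The class $\mathcal P_{\alpha,\gamma}$). *Fix $\alpha,\gamma\ge0$, $u_0\in(0,2)$, $C_m,C_o,c_o>0$ and $\underline p\in(0,\frac14]$. A law belongs to $\mathcal P_{\alpha,\gamma}$ if it obeys the zero-effect convention and, for $0<u\le u_0$ and $0<v\le c_ou^\gamma$,*

$$P_X\{0<|\tau|\le u\}\le C_mu^\alpha,\qquad P_X\{0<|\tau|\le u,\ p\le v\}\le C_ou^\alpha v^{1/\gamma}.$$

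*When $\gamma=0$, read $v^{1/\gamma}$ as $1$ and also require $p\ge\underline p$ almost surely.*

These are the class and parameter ranges of Theorem 3 in CausalSmith [2026].

**Lemma 1** (Envelope of $\mathcal P_{\alpha,\gamma}$). *The class $\mathcal P_{\alpha,\gamma}$ satisfies Assumption 3. If $\gamma>0$, one may take $U=u_0$ and*

$$F(u,v)\asymp F_0(u,v):=\max\big\{u^\alpha v^{1/\gamma},\ \min(u^\alpha,v^{(1+\alpha)/\gamma})\big\}.$$

*If $\gamma=0$, one may take $U=2$ and $F(u,v)\asymp u^\alpha\mathbf 1\{v\ge\underline p\}$.*

The proof is in Appendix A.

**Definition 3** (Minimax regret with supplied nuisances). *Let $\rho\in(0,1]$ and $\zeta\in[0,1]$. Let $\hat\eta=(\hat\mu_0,\hat\mu_1,\hat e)$ be fixed measurable functions with $|\hat\mu_0|,|\hat\mu_1|\le1$ and $0\le\hat e\le1$. Write $\mathcal P(\hat\eta;\rho,\zeta)$ for the set of $P\in\mathcal P$ such that*

$$\pi^\star\in\Pi,\qquad\|\hat\mu_0-\mu_0\|_2\vee\|\hat\mu_1-\mu_1\|_2\le\rho,\qquad\|\hat e-e\|_2\le\zeta.$$

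*With the infimum taken over measurable $\Pi$-valued rules, define*

$$\mathfrak M_n(\rho,\zeta)=\sup_{\hat\eta}\ \inf_{\hat\pi}\ \sup_{P\in\mathcal P(\hat\eta;\rho,\zeta)}\mathbb E_PR_P(\hat\pi).$$

This is the minimax version of the conditional risk in Definition 11 of CausalSmith [2026]. Taking $\zeta=0$ makes the propensity known. Taking $\rho=\zeta=1$ removes all nuisance information, because $\hat\eta=(0,0,\frac12)$ then meets both error bounds under every law.

**Definition 4** (Block value). *For $\epsilon,\rho>0$ and $\zeta\ge0$, put*

$$\omega(m,v)=\max\big\{\sqrt{\epsilon mv},\ \zeta\min(\rho,\sqrt m)\big\}.$$

*A block $(m,u,v)$, with $m\ge0$, $0<u\le u_1$ and $0<v\le\frac14$, is admissible if*

$$m\le F(u,v),\qquad mu^2\le\rho^2,\qquad muv\le\omega(m,v).\tag{2}$$

*Let $\psi(v)$ be the supremum of $mu$ over admissible blocks with third coordinate $v$, and set*

$$\Psi(\epsilon,\rho,\zeta)=\max\Big\{\sup_v\psi(v),\ \rho^2\mathbf 1\{U\le1\}\Big\}.$$

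An admissible block is a *sampling block* if $mu^2v\le\epsilon$. It is a *confounding block* if $muv\le\zeta\min(\rho,\sqrt m)$. Every admissible block is of at least one kind.

Both $\omega$ and $\Psi$ are nondecreasing in their arguments. For $\lambda\ge1$,

$$\omega(\lambda m,v)\vee\omega(m,\lambda v)\le\sqrt\lambda\,\omega(m,v),\qquad\Psi(\lambda\epsilon,\sqrt\lambda\rho,\sqrt\lambda\zeta)\le\lambda\Psi(\epsilon,\rho,\zeta).\tag{3}$$

The second inequality follows by dividing $m$ by $\lambda$. By the first, a block that satisfies (2) up to constant factors becomes admissible when $m$ is divided by a constant.

## 4 Minimax Lower Bound

The lower bound uses three families of laws. In each, $Y\in\{-1,1\}$, so that $P_X,e,\mu_0,\mu_1$ determine the law.

**Definition 5** (Witness families). *Spread the stated block mass evenly over points $x_1,\dots,x_k$, and put the remaining mass on an anchor $x_0$. At the anchor, $e=\frac12$, $\mu_1=-\mu_0\in\{-1,1\}$, and $\hat\eta$ is exact. On the block, $\hat\mu_0=\hat\mu_1=0$.*

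**(S)** *Take $k=\max(d-1,1)$ and block mass $m/16$. For $\sigma\in\{-1,1\}^k$, set $e=\hat e=v$, $\mu_0=0$ and $\mu_1(x_i)=\sigma_iu$.*

**(C)** *Take $k=n^2$, block mass $m/16$ and $\hat e=2v$. Put $\delta=\min\{\frac12,2\rho/\sqrt m\}$ and $\lambda=2v(1-2v)u/\delta$. For $\sigma\in\{-1,1\}$ and $z\in\{-1,1\}^k$, set*

$$e(x_i)=2v+\lambda z_i,\qquad\mu_1(x_i)=\sigma\{(1-2v)u-\delta z_i\},\qquad\mu_0(x_i)=\sigma\{-2vu-\delta z_i\}.$$

**(W)** *Take $k=1$, block mass $\rho^2/2$ and $h=1/(4n)$. For $\sigma\in\{-1,1\}$, set $e=\hat e=h$, $\mu_1=\sigma$ and $\mu_0=-\sigma h$.*

Family (S) extends the two-point witness of CausalSmith [2026] to arbitrary blocks and to dimension $d$. In (C), the two regressions move together, so the contrast equals $\sigma u$ on the whole block and the oracle stays in $\Pi$. Their correlation with the propensity cancels this contrast in the data. Family (W) lies just outside the window.

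**Lemma 2** (Witness membership). *Let Assumptions 1–3 hold and let $\epsilon=d/n$. Use (S) for a sampling block with $m>0$, (C) for a confounding block with $m>0$, and (W) if $U\le1$. In each case the points and the sign at the anchor can be chosen so that the whole family lies in $\mathcal P(\hat\eta;\rho,\zeta)$.*

**Lemma 3** (Witness regret). *In the setting of Lemma 2, every rule has average expected regret at least $mu/64$ over (S), at least $mu/64$ over (C), and at least $\rho^2/8$ over (W).*

**Theorem 1** (Minimax lower bound). *Under Assumptions 1–3, for all $n\ge2$, $\rho\in(0,1]$ and $\zeta\in[0,1]$,*

$$\mathfrak M_n(\rho,\zeta)\ge\tfrac1{64}\Psi(d/n,\rho,\zeta).$$

*The bound also applies to rules that output policies outside $\Pi$, and it uses only laws with $\tau\ne0$ almost surely.*

**Corollary 1** (No nuisance information). *Let $\mathcal X=[0,1]$ and let $\Pi$ be any nonempty class of measurable policies. There is $c>0$, depending only on the constants in Definition 2, such that for all $n\ge2$,*

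$$M_n(\alpha,\gamma):=\inf_{\hat\pi}\sup_{P\in\mathcal P_{\alpha,\gamma}}\mathbb E_PR_P(\hat\pi)\ge c.$$

*Under Assumptions 1 and 2, this remains true when the supremum is restricted to laws with $\pi^\star\in\Pi$.*

The proofs are in Appendix E.

## 5 Analysis of a Stratified Testing Rule

In this section $\epsilon=\epsilon_n:=\min\{1,d\log(2n+1)/n\}$, and we assume $\rho^2\ge\epsilon_n$. A smaller $\rho$ can always be replaced by $\sqrt{\epsilon_n}$.

Put $\hat\tau=\hat\mu_1-\hat\mu_0$, $\tilde\pi=\mathbf 1\{\hat\tau\ge0\}$ and $\hat p=\min(\hat e,1-\hat e)$. The rule uses the score

$$Z=\{A-\hat e(X)\}\{Y-(1-\hat e(X))\hat\mu_0(X)-\hat e(X)\hat\mu_1(X)\},$$

which is bounded by $2$ in absolute value.

**Lemma 4** (Score moments). *Let $\Delta_e=e-\hat e$, $\Delta_\mu=(1-\hat e)(\mu_0-\hat\mu_0)+\hat e(\mu_1-\hat\mu_1)$ and $W=e(1-e)+\Delta_e^2$. Then*

$$\mathbb E[Z\mid X]=W\tau+\Delta_e\Delta_\mu,\qquad\mathbb E[|Z|\mid X]\le4\hat p+2|\Delta_e|.$$

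The squared propensity error enters only through the positive weight $W$, so it cannot reverse the sign of the signal.

Let $J=\lceil\log_2n\rceil$. For $1\le j\le J$, define

$$q_j=2^{-j},\qquad v_j=2q_j\wedge\tfrac14,\qquad\kappa_j=\frac{\epsilon}{q_j}+\frac{\zeta^2}{q_j^2}.$$

The strata are $S_j=\{q_j/2<\hat p\le q_j\}$ for $j<J$, and $S_J=\{\hat p\le q_J\}$. Since $\kappa_J\ge1$, there is a least index $j_*$ with $F(U,2q_{j_*}\wedge\frac12)\le\kappa_{j_*}$. Write $q_*=q_{j_*}$, $\kappa_*=\kappa_{j_*}$ and $T=\{\hat p\le q_*\}$.

**Definition 6** (Stratified testing rule). *Let $C_0$ be a sufficiently large universal constant. A policy $\pi$ passes if the following hold for all $\pi'\in\Pi_0$ and all $j\le J$:*

$$P_n\big[\hat\tau^2\mathbf 1\{\pi\ne\tilde\pi\}\big]\le C_0\rho^2,\tag{T1}$$

$$P_n\big[(\pi'-\pi)Z\mathbf 1_{S_j}\big]\le C_0\,\omega\big(P_n(\{\pi\ne\pi'\}\cap S_j)+\kappa_j,\ q_j\big),\tag{T2}$$

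$$P_n\big[(\pi'-\pi)(2A-1)Y\mathbf 1_T\big]\le C_0\kappa_*/(U-1).\tag{T3}$$

*Test (T3) is imposed only when $1<U<2$. The rule $\hat\pi_n$ returns the first passing member of $\Pi_0$, or the first member of $\Pi_0$ if none passes.*

The rule is measurable, and it does not use $F$ unless $1<U<2$. Test (T1) extracts the information in the supplied regressions. Test (T2) keeps the noise of one stratum from masking the signal in another. Test (T3) uses the fact that either arm reveals the sign of a contrast larger than one.

**Lemma 5** (Consequences of passing). *Let Assumptions 1 and 3 hold and let $P\in\mathcal P(\hat\eta;\rho,\zeta)$. With probability at least $1-1/n$, some member of $\Pi_0$ passes, and every passing $\pi\in\Pi_0$ satisfies*

$$\int_{D_\pi}\tau^2\le C\rho^2,\tag{4}$$

$$\int_{D_\pi\cap S_j}W|\tau|\le C\,\omega\big(P_X(D_\pi\cap S_j)+\kappa_j,\ q_j\big)\quad\text{for all }j\le J,\tag{5}$$

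$$P_X(D_\pi\cap T)\le C\kappa_*/(U-1)^2\quad\text{if }U>1.\tag{6}$$

*The constant $C$ is universal.*

Lemmas 4 and 5 are proved in Appendix C.

**Theorem 2** (Matching upper bound). *Under Assumptions 1 and 3, there is $C=C(U,K)$ such that, for $\rho^2\ge\epsilon_n$, every $\hat\eta$ and every $P\in\mathcal P(\hat\eta;\rho,\zeta)$,*

$$\mathbb E_PR_P(\hat\pi_n)\le C\Big\{\Psi(\epsilon_n,\rho,\zeta)+\sum_{j=1}^J\psi(v_j)\Big\}.\tag{7}$$

*If Assumption 2 also holds, then for all $d/n\le\rho^2\le1$ and $\zeta\in[0,1]$,*

$$\tfrac1{64}\Psi(d/n,\rho,\zeta)\le\mathfrak M_n(\rho,\zeta)\le C(\log n)^2\,\Psi(d/n,\rho,\zeta).\tag{8}$$

The proof is in Appendix E. It requires no condition on the product $\rho\zeta$ and no empirical-process hypothesis beyond Assumption 1.

## 6 The Exact Exponent

We now evaluate $\Psi$ for $\mathcal P_{\alpha,\gamma}$. Write $A_\alpha=(1+\alpha)/(2+\alpha)$.

**Definition 7** (Exponents). *Let $0\le a\le\frac12$ and $0\le b<\infty$. For $\gamma>0$, set*

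$$r_{\rm samp}=\begin{cases}\min\Big\{a+\dfrac{(1+\alpha)(1-2a)}{2\gamma},\ 2A_\alpha a+\dfrac{1-2a}{\gamma(2+\alpha)}\Big\},&2a(1+\gamma)\ge1,\\[2mm]\dfrac1{1+\gamma},&2a(1+\gamma)<1.\end{cases}$$

*Define $r_{\rm conf}$ by the first of the following cases that applies, reading a fraction with zero denominator as $\infty$:*

$$r_{\rm conf}=\begin{cases}\min\Big\{a+\dfrac{(1+\alpha)b}{1+\alpha+2\gamma},\ \dfrac{a+b+2\gamma(1+\alpha)a}{1+\gamma(2+\alpha)}\Big\},&b\le(1+2\gamma)a,\\[3mm]\min\Big\{\dfrac{2b}{1+2\gamma},\ a+b-\dfrac{2\gamma a}{1+\alpha},\ 2a+\dfrac{b-(1+2\gamma)a}{(1-\alpha\gamma)_+}\Big\},&\alpha b\le(2+\alpha+2\beta)a,\\[3mm]\min\Big\{\dfrac{2b}{1+2\gamma},\ \dfrac{2(1+\alpha)b}{2+\alpha+2\beta}\Big\},&\text{otherwise.}\end{cases}$$

*For $\gamma=0$, set $r_{\rm samp}=\infty$ and $r_{\rm conf}=\max\{a+b,2A_\alpha b\}$. We also allow $b=\infty$, meaning $\zeta=0$, and then $r_{\rm conf}=\infty$. Set $r_{\rm win}=2a$ if $\gamma>0$ and $u_0\le1$, and $r_{\rm win}=\infty$ otherwise. Finally,*

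$$r_{\rm opt}=\max\big\{2A_\alpha a,\ \min\{r_\star,r_{\rm samp},r_{\rm conf},r_{\rm win}\}\big\}.$$

**Lemma 6** (Block calibration). *Let $\mathcal P=\mathcal P_{\alpha,\gamma}$, $N\ge2$ and $(\epsilon,\rho,\zeta)=(N^{-1},N^{-a},N^{-b})$. The supremum of $mu$ over sampling blocks is of order $N^{-\max\{2A_\alpha a,\min(r_\star,r_{\rm samp})\}}$. Over confounding blocks it is of order $N^{-\max\{2A_\alpha a,r_{\rm conf}\}}$. Hence $\Psi\asymp N^{-r_{\rm opt}}$.*

The proof is in Appendix A.

**Theorem 3** (Exact minimax exponent). *Let $\mathcal P=\mathcal P_{\alpha,\gamma}$, let Assumptions 1 and 2 hold, and let $N=n/d\ge2$. For $0\le a\le\frac12$ and $0\le b\le\infty$,*

$$cN^{-r_{\rm opt}}\le\mathfrak M_n(N^{-a},N^{-b})\le CN^{-r_{\rm opt}}(\log n)^2,$$

*where $c,C>0$ depend only on the constants in Definition 2.*

*Suppose in addition that $\gamma\notin\{1+\alpha,\frac{1+\alpha}2,\frac1{1+\alpha},\frac1{2+2\alpha}\}$. Then $(\log n)^2$ can be replaced by $\log n$. If moreover $r_{\rm opt}<\min(r_\star,r_{\rm samp})$, then for fixed $d,a,b$ the minimax regret is of exact order $n^{-r_{\rm opt}}$.*

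The proof is in Appendix E. By (3), multiplying either radius by a constant does not change the exponent.

## 7 Discussion, Limitations, and Open Question

Theorem 3 answers Definition 12 of CausalSmith [2026], whose product-rate exponent $c$ is our $a+b$. The exponent $r_\star$ is attainable up to logarithms if and only if

$$2A_\alpha a\ge r_\star\qquad\text{or}\qquad\min\{r_{\rm samp},r_{\rm conf},r_{\rm win}\}\ge r_\star.$$

Neither of the two answers proposed there holds in general. Take $\alpha=\gamma=1$ and $a=b\in[\frac14,\frac12)$, so that $r_\star=4/7$ and the product condition of that paper holds. Its upper exponent is

$$r_{\rm up}=\max_{0\le t\le s\le1/2}\min\Big\{\tfrac23(1-2s),\ 2a-s,\ a+\tfrac{s+t}2,\ 2a-t\Big\}=\min\Big\{\frac{3a}2,\frac{2+4a}7\Big\},$$

because $t=s$ is optimal. This is below $r_\star$ throughout the range. Definition 7 gives $r_{\rm samp}=\min\{1-a,(1+2a)/3\}$ and $r_{\rm conf}=3a/2$, which yields Table 2.

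**Table 2: Four regimes when $\alpha=\gamma=1$ and $a=b$**

| Range of $a$ | $r_{\rm up}$ | $r_{\rm opt}$ | Comparison |
|---|---|---|---|
| $[1/4,\ 4/13]$ | $3a/2$ | $3a/2$ | $r_{\rm up}=r_{\rm opt}<r_\star$ |
| $(4/13,\ 8/21)$ | $(2+4a)/7$ | $3a/2$ | $r_{\rm up}<r_{\rm opt}<r_\star$ |
| $[8/21,\ 3/7]$ | $(2+4a)/7$ | $4/7$ | $r_{\rm up}<r_{\rm opt}=r_\star$ |
| $(3/7,\ 1/2)$ | $(2+4a)/7$ | $4a/3$ | $r_{\rm up}<r_\star<r_{\rm opt}$ |

The last row is consistent with the earlier lower bound, because regressions of that accuracy distinguish its two witness laws.

A known propensity score does not by itself deliver $r_\star$. Take $b=\infty$, $a=0$ and $\gamma>0$. If $u_0\le1$, the exponent is zero. If $u_0>1$, it is $\min\{r_\star,1/(1+\gamma)\}$, which equals $r_\star$ exactly when $\gamma\le(1+\alpha)/(1+\alpha+\alpha^2)$.

The upper bound also applies when $\hat\eta$ is trained on an independent fold. If the error bounds fail with probability $\delta_n$, conditioning on that fold adds at most $2\delta_n$ to (7).

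The results have limits. The lower bound concerns learners that know only the supplied functions and their accuracy, so further structure such as smoothness may permit faster rates. The upper bound requires $\pi^\star\in\Pi$, and we make no claim about computation. We do not determine the logarithmic factors in every regime. The rule uses both radii, and we leave open whether $r_{\rm opt}$ can be attained when neither is known.

# Appendices

## A Envelope and Exponent Algebra

**Proof of Lemma 1.** For $\gamma>0$ and $u\le u_0$, set

$$F(u,v)=\min\big\{1,\ C_mu^\alpha,\ C_o\big(u\vee(v/c_o)^{1/\gamma}\big)^\alpha v^{1/\gamma}\big\},$$

omitting the last entry when $v>c_ou_0^\gamma$. This function is nondecreasing in each argument.

Members of $\mathcal P_{\alpha,\gamma}$ satisfy (1). For the last entry, apply overlap decay at the contrast level $u\vee(v/c_o)^{1/\gamma}\le u_0$. Conversely, (1) implies both inequalities of Definition 2, since $p\le\frac12$. The last entry is omitted only when $v$ is bounded away from zero, so

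$$F\asymp\min\{u^\alpha,(u\vee v^{1/\gamma})^\alpha v^{1/\gamma}\}=F_0.$$

For $\gamma=0$, take $U=2$ and $F=0$ when $v<\underline p$. Otherwise take $F=\min\{1,C_mu^\alpha,C_ou^\alpha\}$, omitting the last entry if $v>c_o$ and the last two if $u>u_0$. Members of the class satisfy (1). A law that satisfies (1) and has $\tau\ne0$ almost surely has $p\ge\underline p$, and so belongs to the class.

In both cases Assumption 3 follows from the stated order of $F$, using $u\wedge u_1\ge u/8$, $v\wedge\frac14\ge v/2$ and $\underline p\le\frac14$. ∎

**Proof of Lemma 6.** Suppose first that $\gamma>0$. By Lemma 1 and (3), replacing $F$ by $F_0$ and letting $u,v$ range over $(0,1]$ changes each supremum by a bounded factor. Indeed, multiplying $m,u,v$ by suitable constants takes a block of either problem to a block of the same kind in the other.

Write $mu=N^{-r}$, $u=N^{-t}$ and $v=N^{-s}$, with $s,t\ge0$. The first two constraints in (2) become

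$$(2a-r)_+\le t\le\frac r{1+\alpha},\qquad s\le\bar s(r,t):=\gamma\max\Big\{\frac{r-t}{1+\alpha},\ r-(1+\alpha)t\Big\}.$$

The interval for $t$ is nonempty exactly when $r\ge2A_\alpha a$. Increasing $s$ relaxes the remaining constraint, so we take $s=\bar s(r,t)$. The sampling and confounding conditions are then, respectively,

$$r+t+\bar s(r,t)\ge1,\qquad f_r(t):=\bar s(r,t)+\min\Big\{r-a,\frac{r+t}2\Big\}\ge b.$$

In each case we seek the least feasible $r$. The function $\bar s$ is convex and decreasing in $t$, with

$$\bar s(r,0)=\gamma r,\qquad\bar s\Big(r,\frac r{1+\alpha}\Big)=\frac{\beta r}{1+\alpha},$$

$$\bar s(r,2a-r)=s_a(r):=\gamma\max\Big\{\frac{2(r-a)}{1+\alpha},\ (2+\alpha)r-2(1+\alpha)a\Big\}.$$

*Sampling blocks.* By convexity, only the endpoints of the interval matter. At the right endpoint the condition is $r\ge r_\star$. At the left endpoint, $r+t+\bar s$ equals $2a+s_a(r)$ for $r\le2a$ and $(1+\gamma)r$ for $r\ge2a$. This function of $r$ is continuous and increasing, equals $2a(1+\gamma)$ at $r=2a$, and reaches $1$ at $r_{\rm samp}$. The first claim follows.

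*Confounding blocks.* For $b=\infty$ there are none with $m>0$, so let $b<\infty$. If $r\le2a$, then $f_r$ is decreasing, with maximum $r-a+s_a(r)$. This increases in $r$ and equals $(1+2\gamma)a$ at $r=2a$. When $b\le(1+2\gamma)a$, solving $r-a+s_a(r)=b$ gives the first line of $r_{\rm conf}$.

Now let $b>(1+2\gamma)a$, which forces $r>2a$. The function $f_r$ is convex for $t\le r-2a$ and decreasing afterwards. Its maximum is therefore at $0$ or at $t_0=\min\{r-2a,r/(1+\alpha)\}$. The condition $f_r(0)\ge b$ reads $r\ge2b/(1+2\gamma)$. At the other point,

$$f_r(t_0)=\begin{cases}\max\Big\{r-a+\dfrac{2\gamma a}{1+\alpha},\ (1+2\gamma)a+(1-\alpha\gamma)(r-2a)\Big\},&\alpha r\le2(1+\alpha)a,\\[2mm]\dfrac{(2+\alpha+2\beta)r}{2(1+\alpha)},&\alpha r>2(1+\alpha)a.\end{cases}$$

On the first range this is convex in $r$ and starts below $b$. It reaches $b$ on that range exactly when $\alpha b\le(2+\alpha+2\beta)a$. In that case the first crossing is the earlier crossing of its two affine pieces. Otherwise the crossing lies in the second range. These cases give the last two lines of $r_{\rm conf}$.

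*The case $\gamma=0$.* Here $v\asymp1$, so we may take $s=0$. Both conditions are easiest at $t=r/(1+\alpha)$. They become $r\ge A_\alpha=r_\star$ and $r\ge\max\{a+b,2A_\alpha b\}$.

Finally, the term $\rho^2\mathbf 1\{U\le1\}$ has exponent $r_{\rm win}\ge2A_\alpha a$. The smallest of the three exponents is $r_{\rm opt}$. ∎

## B Empirical-Process Details

We use the Vapnik–Chervonenkis relative deviation inequalities [Boucheron et al., 2005, Theorem 5.1]. For a countable class of sets with shatter coefficient $\mathsf S$, each of

$$\sup_E\frac{P(E)-P_n(E)}{\sqrt{P(E)}}\qquad\text{and}\qquad\sup_E\frac{P_n(E)-P(E)}{\sqrt{P_n(E)}}$$

is at most $2\sqrt{\{\log\mathsf S(2n)+\log(4/\delta)\}/n}$ with probability at least $1-\delta$.

Fix $P$ and $\hat\eta$. Let $\mathcal G$ consist of the following functions, for $\pi\in\Pi_0\cup\{\pi^\star\}$ and $j\le J$:

$$\hat\tau^2\mathbf 1\{\pi\ne\tilde\pi\},\qquad\mathbf 1_{D_\pi\cap S_j},\qquad(\pi^\star-\pi)Z\mathbf 1_{S_j},\qquad(\pi^\star-\pi)(2A-1)Y\mathbf 1_T.$$

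**Lemma 7** (Uniform deviation). *There is a universal $C$ such that, with probability at least $1-1/n$,*

$$|(P_n-P)g|\le C\big(\sqrt{\epsilon_nP|g|}+\epsilon_n\big)\qquad\text{for all }g\in\mathcal G.$$

*On this event, $P_ng+\epsilon_n\asymp Pg+\epsilon_n$ for every nonnegative $g\in\mathcal G$, with universal constants.*

**Proof.** Every $g$ satisfies $|g|\le4$, so we may assume $\epsilon_n<1$. By Sauer's lemma, $\mathcal G$ has at most $(2J+2)(2n+1)^d$ restrictions to any $2n$ points. The sets $\{g>t\}$ and $\{-g>t\}$, with $t$ rational, therefore have

$$\mathsf S(2n)\le(4J+4)(2n+1)^{d+1}\le(2n+1)^{d+3}.$$

Apply both inequalities with $\delta=1/(2n)$, and use $8n\le(2n+1)^2$. With $\epsilon'=24\epsilon_n$, all these sets satisfy $|P_n(E)-P(E)|\le\sqrt{\epsilon'P(E)}+\epsilon'$. Right-continuity extends this to real $t$. Integrating over $t\in[0,4]$ and applying Cauchy–Schwarz gives

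$$|(P_n-P)g|\le\sqrt{8\epsilon'P|g|}+8\epsilon'.$$

The last assertion follows from $C\sqrt{\epsilon_nPg}\le Pg/2+C^2\epsilon_n/2$. ∎

## C Score Moments and Test Analysis

**Proof of Lemma 4.** We have $\operatorname{Cov}(A,Y\mid X)=e(1-e)\tau$. The two factors of $Z$ have conditional means $\Delta_e$ and $\Delta_e\tau+\Delta_\mu$. Adding their product to the covariance gives the identity. For the inequality, the second factor is bounded by $2$, and

$$\mathbb E[|A-\hat e|\mid X]=2\hat e(1-\hat e)+(1-2\hat e)\Delta_e\le2\hat p+|\Delta_e|.\qquad∎$$

**Proof of Lemma 5.** Work on the event of Lemma 7. The tests depend on policies only through their values on the sample, and some member of $\Pi_0$ agrees there with $\pi^\star$. For existence it therefore suffices to show that $\pi^\star$ passes. For the same reason we may use $\pi'=\pi^\star$ in the tests.

*Step 1: test (T1).* On $\{\pi^\star\ne\tilde\pi\}$ we have $|\hat\tau|\le|\hat\tau-\tau|$. Hence $\int_{\{\pi^\star\ne\tilde\pi\}}\hat\tau^2\le4\rho^2$. Since $\epsilon\le\rho^2$, Lemma 7 shows that $\pi^\star$ satisfies (T1).

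If $\pi$ satisfies (T1), the same lemma gives $\int_{\{\pi\ne\tilde\pi\}}\hat\tau^2\lesssim\rho^2$. Now $D_\pi\subset\{\pi\ne\tilde\pi\}\cup\{\pi^\star\ne\tilde\pi\}$ and $\tau^2\le2\hat\tau^2+2(\hat\tau-\tau)^2$. This proves (4).

*Step 2: test (T2).* Fix $\pi\in\Pi_0$ and $j$. Put

$$E=D_\pi\cap S_j,\qquad\bar m=P_X(E)+\kappa_j,\qquad g=(\pi^\star-\pi)Z\mathbf 1_{S_j}.$$

We have $(\pi^\star-\pi)\tau=|\tau|\mathbf 1_{D_\pi}$, $|\Delta_\mu|\le2$ and $\|\Delta_\mu\|_2\le2\rho$. Lemma 4 and Cauchy–Schwarz give

$$\Big|Pg-\int_EW|\tau|\Big|\le2\zeta\min(\rho,\sqrt{\bar m}).$$

The definition of $\kappa_j$ gives $\zeta\le q_j\sqrt{\bar m}$ and $\epsilon\le q_j\bar m$. Thus $P|g|\le4q_j\bar m+2\zeta\sqrt{\bar m}\le6q_j\bar m$, and Lemma 7 yields

$$\Big|P_ng-\int_EW|\tau|\Big|\le C\omega(\bar m,q_j).\tag{9}$$

Also $P_n(E)+\kappa_j\asymp\bar m$, because $\kappa_j\ge\epsilon$. By (3), the threshold in (T2) is comparable to $C_0\omega(\bar m,q_j)$.

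The integral in (9) is nonnegative, so $-P_ng\le C\omega(\bar m,q_j)$. Hence $\pi^\star$ satisfies (T2) when $C_0$ is large. If $\pi$ passes, (T2) with $\pi'=\pi^\star$ bounds $P_ng$, and (9) gives (5).

*Step 3: test (T3).* Let $\theta=U-1>0$. At each point of $T$, either $p\le2q_*$ or $|\Delta_e|>q_*$. Therefore

$$P_X(T\cap\{0<|\tau|\le U\})\le F(U,2q_*\wedge\tfrac12)+\zeta^2/q_*^2\le2\kappa_*.$$

If $U=2$, this and the zero-effect convention prove (6).

Suppose $U<2$. If $\tau>U$, then $\mu_1>\theta$ and $\mu_0<-\theta$. If $\tau<-U$, the signs are reversed. So on $\{|\tau|>U\}$, the conditional mean

$$\mathbb E[(2A-1)Y\mid X]=e\mu_1-(1-e)\mu_0$$

has the sign of $\tau$ and magnitude at least $\theta$.

Put $y=P_X(D_\pi\cap T)$ and $g=(\pi^\star-\pi)(2A-1)Y\mathbf 1_T$. Then $Pg\ge\theta y-4\kappa_*$ and $P|g|\le y$. Since $\epsilon\le\kappa_*$, Lemma 7 gives

$$P_ng\ge\theta y-4\kappa_*-C(\sqrt{\epsilon y}+\epsilon)\ge\theta y/2-C'\kappa_*/\theta.$$

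Thus $\pi^\star$ satisfies (T3) when $C_0\ge C'$. A passing $\pi$ has $P_ng\le C_0\kappa_*/\theta$, which proves (6). ∎

## D Verification Note

The proofs in this paper have not been machine-checked. Their external inputs are the relative deviation inequalities stated in Appendix B, Sauer's lemma, and Pinsker's inequality. No theorem of CausalSmith [2026] is used in a proof.

## E Proofs of the Main Results

**Proof of Lemma 2.**

*Step 1: the oracle.* For (S) with $d\ge2$, let $x_0,\dots,x_k$ be a shattered set. In all other cases, apply Assumption 2 with $2k$ points. After relabeling the two policies, one equals $1$ and the other equals $0$ at $k$ of these points. Take these as the block, and take a point of agreement as the anchor. Choose the sign at the anchor to match the common decision there.

In every case the oracle agrees on the support with a member of $\Pi$. Off the support, choose the regressions so that this agreement holds everywhere.

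*Step 2: the nuisance errors.* In (S) and (W), the propensity is exact and the squared regression errors are at most $mu^2/16$ and $\rho^2/2$, respectively.

In (C), admissibility gives $\delta\ge2u$. Hence $\lambda\le v$ and $e\in[v,3v]$ on the block, so that $p\ge v$. Also $|\mu_0|,|\mu_1|\le3\delta/2\le3/4$ there. Each regression error is at most $(3\delta/2)\sqrt m/4\le\rho$. Since the block is a confounding block,

$$\|e-\hat e\|_2=\frac{\lambda\sqrt m}4\le\frac{uv\sqrt m}{2\delta}=\frac{muv}{\min(\sqrt m,4\rho)}\le\zeta.$$

*Step 3: the envelope.* All contrasts are nonzero. Consider (1) at a pair $(u',v')$. The anchor contributes only at $(u',v')=(2,\frac12)$, where $F=1$. In (S) and (C), the block contributes only if $u'\ge u$ and $v'\ge v$, and then its mass is at most $m\le F(u',v')$. In (W), the block has $|\tau|=1+h>U$ and never contributes. ∎

**Proof of Lemma 3.** Put the uniform prior on the family. We show that, for each block point $x_i$, the two laws of the sample conditional on the sign of $\tau(x_i)$ are within total variation $\frac12$. Any rule then errs at $x_i$ with probability at least $\frac14$. Its average regret is at least one quarter of the block mass times $|\tau|$, which gives the stated bounds. This is the reduction behind Assouad's lemma [Tsybakov, 2009].

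*Family (S).* Flipping one coordinate of $\sigma$ gives a Kullback–Leibler divergence of

$$n\cdot\frac m{16k}\cdot v\cdot u\log\frac{1+u}{1-u}\le\frac{nmu^2v}{4k}\le\frac d{4k}\le\frac12.$$

Pinsker's inequality bounds the total variation by $\frac12$. Averaging over the other coordinates preserves this bound.

*Family (C).* At a block point, averaging over $z_i$ gives

$$\mathbb E_ze=2v,\qquad\mathbb E_z[e\mu_1]=-\mathbb E_z[(1-e)\mu_0]=\sigma\{2v(1-2v)u-\lambda\delta\}=0.$$

These three moments determine the averaged law of the binary pair $(A,Y)$, so that law does not depend on $\sigma$. The $z_i$ are independent. Hence the two mixtures coincide on the event that no block point is sampled twice. The complementary event has probability at most $n^2/(2k)=\frac12$ under both.

*Family (W).* Given $X=x_1$, the two laws of $(A,Y)$ are within total variation $h+(1-h)h\le2h$. The laws of the sample are therefore within $n\rho^2h\le\frac14$. ∎

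**Proof of Theorem 1.** Every admissible block is a sampling block or a confounding block. Lemmas 2 and 3 give $\mathfrak M_n\ge mu/64$ for each of them, and $\mathfrak M_n\ge\rho^2/8$ when $U\le1$. Take the supremum. Lemma 3 does not restrict the output of the rule, and all witness laws have nonzero contrast. ∎

**Proof of Corollary 1.** For $\rho=\zeta=1$, the triple $(1/K,u_1,\frac14)$ is a confounding block for every $n$. Theorem 1 gives the second assertion with $c=u_1/(64K)$.

For the first, apply Theorem 1 with the auxiliary class $\{1,\mathbf 1\{x>1/2\}\}$. Its witness laws have nonzero contrast, so they belong to $\mathcal P_{\alpha,\gamma}$ whatever $\Pi$ is. The bound applies to all rules, and in particular to $\Pi$-valued ones. ∎

**Proof of Theorem 2.** Implied constants depend only on $U$ and $K$. Work on the event of Lemma 5 and write $D=D_{\hat\pi_n}$. For $E\subset D$, put $m_E=P_X(E)$ and $R_E=\int_E|\tau|$. By (4),

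$$R_E\le2m_E,\qquad R_E^2\le m_E\int_E\tau^2\lesssim m_E\rho^2.\tag{10}$$

*Step 1: a partition of $D$.* Let $B=\{|\Delta_e|>\hat p/2\}$. Define cells

$$G_j=(D\cap S_j)\setminus B,\qquad B_j=D\cap B\cap\{q_j/2<p\le q_j\},$$

dropping the lower bound on $p$ in $B_J$. These $2J$ cells partition $D$, and we discard those of mass zero.

Since $|p-\hat p|\le|\Delta_e|$, we have $p\le2q_j$ on each cell of index $j$. For $j<J$, we also have $p\ge q_j/4$ on $G_j$, so $W\ge q_j/8$ there. On $B$ we have $p<3|\Delta_e|$. Chebyshev's inequality therefore gives, for $j<J$,

$$P_X(B_j)\le36\zeta^2/q_j^2\le36\kappa_j,\qquad P_X(B\cap S_j)\le16\kappa_j.\tag{11}$$

*Step 2: the signal in each cell is small.* We claim that every cell $E$ of index $j$ satisfies

$$q_jR_E\lesssim\omega(m_E,q_j).\tag{12}$$

Suppose first that $m_E\le36\kappa_j$. Then $m_E\le72\epsilon/q_j$ or $m_E\le72\zeta^2/q_j^2$. In the first case, $q_jR_E\le2q_jm_E\lesssim\sqrt{\epsilon m_Eq_j}$. In the second, (10) gives

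$$q_jR_E\lesssim q_j\sqrt{m_E}\,\min(\rho,\sqrt{m_E})\lesssim\zeta\min(\rho,\sqrt{m_E}).$$

By (11) and $\kappa_J\ge1$, this covers every $B_j$ and also $G_J$.

The remaining case is $E=G_j$ with $j<J$ and $m_E>36\kappa_j$. By (11), $P_X(D\cap S_j)+\kappa_j\le2m_E$. Now (5), (3) and $W\ge q_j/8$ give (12).

*Step 3: cells with small average contrast.* Call a cell *light* if $R_E\le Um_E/2$, and *heavy* otherwise. Let $E$ be a light cell of index $j$.

By the zero-effect convention, $\tau\ne0$ almost everywhere on $E$. So $\bar u=2R_E/m_E$ lies in $(0,U]$. By Markov's inequality, $0<|\tau|\le\bar u$ on at least half the mass of $E$. Put $u=\bar u\wedge u_1\ge\bar u/8$. Then (1) and Assumption 3 give

$$m_E\le2F(\bar u,2q_j\wedge\tfrac12)\le2KF(u,v_j).$$

By (10), $m_Eu^2\lesssim\rho^2$. By (12), (3) and $q_j/2\le v_j\le2q_j$, we have $m_Euv_j\lesssim\omega(m_E,v_j)$. Thus $(m_E/\Lambda,u,v_j)$ is admissible for a constant $\Lambda$, and

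$$R_E\le4m_Eu\le4\Lambda\psi(v_j).$$

The light cells contribute at most $8\Lambda\sum_j\psi(v_j)$ in total.

*Step 4: cells with large average contrast.* Let $R_{\rm h}$ be the total regret on heavy cells. A heavy cell satisfies $R_E\le(2/U)R_E^2/m_E\le(2/U)\int_E\tau^2$. Summing and using (4) gives $R_{\rm h}\lesssim\rho^2$. If $U\le1$, this is at most a constant times $\Psi$.

Suppose $U>1$. For a heavy cell of index $j$, (12) gives

$$q_jm_E\lesssim\max\{\sqrt{\epsilon m_Eq_j},\ \zeta\sqrt{m_E}\},$$

so $m_E\lesssim\kappa_j$. The heavy cells are covered by $D\cap T$, by $B\setminus T$, and by the heavy $G_j$ with $j<j_*$. The first set has mass $\lesssim\kappa_*$ by (6). The second has mass at most $4\zeta^2/q_*^2\le4\kappa_*$. The rest have total mass $\lesssim\sum_{j<j_*}\kappa_j\le\kappa_*$. Therefore

$$R_{\rm h}\lesssim y:=\min(\kappa_*,\rho^2).$$

It remains to show $y\lesssim\Psi$. Let $v=4q_*\wedge\frac14$. If $j_*>1$, minimality of $j_*$ gives $F(U,4q_*\wedge\frac12)>\kappa_{j_*-1}\ge\kappa_*/4$. If $j_*=1$, then $v=\frac14$. In both cases Assumption 3 and $y\le1$ give $F(u_1,v)\ge y/(4K)$.

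Set $m=y/(32K)$. Then $m\le\rho^2$. Since $v\le4q_*$, we also have $m\le\max(\epsilon/v,\zeta^2/v^2)$. Together these imply $mv\le\omega(m,v)$. So $(m,u_1,v)$ is admissible, and $y\lesssim\Psi$.

*Step 5: conclusion.* The complement of the event in Lemma 5 contributes at most $2/n\le2\epsilon$ to the expected regret. The block $(\epsilon/K,u_1,\frac14)$ is admissible, so $\epsilon\lesssim\Psi$. This proves (7).

For (8), put $L=\log(2n+1)$ and run the rule with radius $\bar\rho=\rho\vee\sqrt{\epsilon_n}$. We have $\epsilon_n\le Ld/n$ and $\bar\rho^2\le L\rho^2$, so (3) gives

$$\Psi(\epsilon_n,\bar\rho,\zeta)\le L\,\Psi(d/n,\rho,\zeta).\tag{13}$$

The right side of (7) has $J+1$ terms, each at most $\Psi(\epsilon_n,\bar\rho,\zeta)$. The lower bound is Theorem 1. ∎

**Proof of Theorem 3.** The first assertion follows from Lemma 1, Lemma 6 and (8).

For the refinements, we show that the expected regret of the rule run at $(\epsilon_n,\bar\rho,\zeta)$ is $\lesssim\Psi(\epsilon_n,\bar\rho,\zeta)$. If $\gamma=0$, then $\psi(v)=0$ for $v<\underline p$. The sum in (7) then has boundedly many nonzero terms, and the claim follows.

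Let $\gamma>0$ and $w=v^{1/\gamma}$. Treating the two branches of $F_0$ separately gives

$$H(y,v):=\sup_{0<u\le1}\min\{uF_0(u,v),\ y^2/u\}=\max\big\{\min(w,\ y^{2A_\alpha}w^{1-A_\alpha}),\ \min(w^{1+\alpha},\ yw^{(1+\alpha)/2},\ y^{2A_\alpha})\big\}.$$

By Definition 4 and Lemma 1, $\psi\asymp\psi_0$, where

$$\psi_0(v)=\max\Big\{H\big(\bar\rho\wedge\sqrt{\epsilon_n/v},\ v\big),\ \min\big\{\bar\rho\zeta/v,\ H(\bar\rho\wedge(\zeta/v),\ v)\big\}\Big\}.$$

At each $v$, the value $\psi_0(v)$ equals one of boundedly many monomials $c_iv^{\lambda_i}$, whose powers depend only on $\alpha$ and $\gamma$. When $\gamma$ avoids the four listed values, the only monomial with $\lambda_i=0$ is $\bar\rho^{2A_\alpha}$.

If $\lambda_i\ne0$, the terms $\psi_0(v_j)$ given by the $i$th monomial belong to a geometric sequence, with each value of $v_j$ occurring at most three times. Each term is $\lesssim\Psi$, so their sum is $\lesssim\Psi$. Hence (7) proves the claim unless $\psi_0(v_j)=\bar\rho^{2A_\alpha}$ for some $j$.

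In that case $\Psi\gtrsim\bar\rho^{2A_\alpha}$. On the event of Lemma 5, use the margin condition and (4) at $u=u_0\bar\rho^{2/(2+\alpha)}$ to get

$$R_P(\hat\pi_n)\le C_mu^{1+\alpha}+u^{-1}\int_{D_{\hat\pi_n}}\tau^2\lesssim\bar\rho^{2A_\alpha}\lesssim\Psi.$$

The complementary event contributes at most $2/n\lesssim\Psi$. This proves the claim, and (13) gives the bound with a single logarithm.

Finally, suppose $r_{\rm opt}<\min(r_\star,r_{\rm samp})$ and $d$ is fixed. Then $2A_\alpha a<r_\star\le A_\alpha$, so $a<\frac12$ and $\bar\rho=\rho$ for large $n$. Dividing $m$ by $L$ and applying Lemma 6 shows that sampling blocks at level $\epsilon_n$ have value

$$mu\lesssim LN^{-\min(r_\star,r_{\rm samp})}=o(N^{-r_{\rm opt}}).$$

The other contributions to $\Psi$ do not involve $\epsilon$. Hence $\Psi(\epsilon_n,\rho,\zeta)\lesssim N^{-r_{\rm opt}}$, which gives the exact order. ∎
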